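# Network Friction Governs the Decentralized Riemannian Conjugate Gradient Method on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

In the decentralized Riemannian conjugate gradient descent (DRCGD) method of Chen et al. (2024), each agent computes a Fletcher–Reeves parameter from its own gradient. When agents hold different data, these gradients typically do not vanish at a solution. Along a convergent run every parameter then tends to one, and the method resembles a heavy ball without friction. We ask what, if anything, brings it to rest. We show that incomplete averaging produces an explicit friction operator, which can have either sign. If the friction is positive in every Hessian eigendirection, DRCGD converges locally without a line search, and we determine its leading error term. If its trace is negative, almost no initial state leads to the minimizer. On all but uniformly weighted complete networks, both cases occur for the eigenvector problem with i.i.d. Gaussian data, with probabilities that do not vanish as the sample grows. In high dimension, whether all directions are damped can depend only on the parity of the number of consensus steps.

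## 1 Introduction

When data are spread over many machines, decentralized methods let the machines solve a common problem while talking only to their neighbors. We study such a method for

$$\min_{x\in\mathcal M} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad \mathcal M=\{x\in\mathbb R^{d\times r}:x^\top x=I_r\},\quad r<d, \tag{1}$$

where agent $i$ knows only $f_i$. The standard example is the computation of leading eigenvectors.

Gradient methods for (1) were developed by Chen et al. (2021) and Deng & Hu (2023). Chen et al. (2024) introduced DRCGD, which averages both iterates and search directions and uses the parameter of Fletcher & Reeves (1964) at each agent. Their analysis assumes agentwise Wolfe conditions, among others, and deduces that every *local* gradient norm has limit inferior zero. Its hypotheses therefore cannot hold along a run converging to a point where the local gradients are nonzero.

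The closest later work is Wang et al. (2024). They note that local gradients need not vanish, question the earlier analysis, and report that a simpler Fletcher–Reeves scheme with constant steps can fail. They then design a different, Euclidean method based on tracking, as do Shorinwa & Schwager (2023). To our knowledge, neither convergence nor nonconvergence of DRCGD itself has been proved for heterogeneous data.

For such data, convergence forces all the parameters to tend to one. A heavy ball method (Polyak, 1964) with momentum one has no friction. *Where, then, does the damping of DRCGD come from?* We answer this in three parts.

1. We identify a friction operator $\Gamma$ built from the mixing matrix and the local gradients and Hessians. Positive friction gives local convergence with an explicit asymptotic error (Theorem 1).
2. One direction of negative friction almost surely rules out that rate, and $\operatorname{tr}\Gamma<0$ almost surely rules out convergence to the point, even if it is a nondegenerate global minimizer (Theorem 2).
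3. We determine the signs for the eigenvector problem (Theorem 3). We also give an instance on which the unmodified algorithm converges for every even number of consensus steps and fails for every odd number (Theorem 4).

Our proofs use first-order averaging (Sanders et al., 2007), invariant cones (Katok & Hasselblatt, 1995), and volume expansion, which Cheung & Piliouras (2019) applied to learning in games. Pulling a local null set back to the initial state follows the saddle-avoidance literature (Lee et al., 2019; O'Neill & Wright, 2019; Panageas et al., 2019; Muşat & Boumal, 2026). Here the avoided point can be a minimizer, and the instability is weaker than the nonlinear terms on every fixed neighborhood.

## 2 Preliminaries

### 2.1 Notation

For a stack $\mathbf u=(u_1,\dots,u_n)$, write $\hat u=\frac1n\sum_iu_i$ and $\mathbf u^\perp=(u_i-\hat u)_i$. Matrices of order $n$ act on the agent index. The mixing matrix is $W$, the number of consensus steps is $t$, and $V=W^t$. We write $|\cdot|$ for norms and $C$ for constants that may change from line to line.

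### 2.2 Riemannian manifold

We give $\mathcal M$ the embedded metric and put $m=\dim\mathcal M$. Let $\Pi_x$ be the orthogonal projection onto $T_x\mathcal M$. The nearest-point projection $\mathcal P$ onto $\mathcal M$ is analytic on matrices of full rank, and $D\mathcal P(x)=\Pi_x$ for $x\in\mathcal M$.

Fix a stationary point $x^*$ of $f$, and set

$$T=T_{x^*}\mathcal M,\quad \Pi=\Pi_{x^*},\quad g_i=\operatorname{grad}f_i(x^*),\quad H_i=\operatorname{Hess}f_i(x^*),\quad H=\tfrac1n\textstyle\sum_iH_i.$$

Stationarity means that $\hat g=0$.

**Definition 1.** The point $x^*$ is a **simple minimizer** if $H$ has distinct positive eigenvalues. It is **simple modulo rotations** if $f_i(x\Theta)=f_i(x)$ for all $i$ and all orthogonal $\Theta$, and $H$ has distinct positive eigenvalues on $T_0=\{\xi:x^{*\top}\xi=0\}$. In either case, $\omega_a^2$ denotes these eigenvalues and $e_a$ their unit eigenvectors.

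## 3 Friction on the Stiefel manifold

The following assumptions hold throughout.

**Assumption 1.** We have $n\ge2$. The matrix $W$ is symmetric, doubly stochastic and invertible, and its eigenvalues on $\mathbf 1^\perp$ lie in $(-1,1)$.

**Assumption 2.** Each $f_i$ is real analytic, and $g_i\ne0$ for every $i$.

Theorem 1 does not use invertibility, and needs only smooth $f_i$. Let $R=(I-V)^{-1}$, acting on stacks of mean zero.

**Definition 2.** The **friction operator** $\Gamma:T\to T$ is

$$\Gamma\xi=\frac2n\sum_{i=1}^n\frac{\langle H_ig_i,\xi\rangle}{|g_i|^2}\,(VR\,\mathbf g)_i. \tag{2}$$

In the setting of Definition 1, the **modal frictions** are $\gamma_a=\langle e_a,\Gamma e_a\rangle$.

Scaling $\mathbf g$ with the $H_i$ fixed leaves $\Gamma$ unchanged, so arbitrarily small heterogeneity has an effect of order one. Also, $\Gamma\to0$ as $t\to\infty$: exact averaging removes this friction.

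## 4 Decentralized Riemannian conjugate gradient method

### 4.1 The algorithm

DRCGD updates the state $(\mathbf x_k,\boldsymbol\eta_k)\in(T\mathcal M)^n$ by

$$\begin{aligned}
x_{i,k+1}&=\mathcal P\big((V\mathbf x_k)_i+\alpha_k\eta_{i,k}\big),\\
\eta_{i,k+1}&=-\operatorname{grad}f_i(x_{i,k+1})+\frac{|\operatorname{grad}f_i(x_{i,k+1})|^2}{|\operatorname{grad}f_i(x_{i,k})|^2}\,\Pi_{x_{i,k+1}}(V\boldsymbol\eta_k)_i.
\end{aligned}\tag{3}$$

The *standard start* is $\eta_{i,0}=-\operatorname{grad}f_i(x_{i,0})$. A run that becomes undefined is counted as not converging.

**Assumption 3.** The steps are $\alpha_k=\alpha_\circ(k+k_0)^{-p}$, with $\alpha_\circ>0$, $k_0\ge1$ and $0<p<1$.

Informally, (2) arises as follows. Near $x^*$, the disagreement between the directions settles at $-R\mathbf g$. A common displacement $\xi$ changes the parameter of agent $i$ by about $2\langle H_ig_i,\xi\rangle/|g_i|^2$. The product of these two effects does not average to zero, and it adds $-\Gamma\xi$ to the mean direction. The mean therefore behaves like a heavy ball with momentum $I-\alpha_k\Gamma$.

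### 4.2 Convergence analysis

Let $b$ solve $Hb=\frac1n\sum_iH_i(R^2\mathbf g)_i$. In the rotation-invariant case we take $b\in T_0$, which Appendix B.2 shows is possible.

**Theorem 1 (Positive friction).** *Let $x^*$ be a simple minimizer, or let it be simple modulo rotations and $p>1/2$. Suppose that every $\gamma_a>0$. There is $c>0$ such that, for all sufficiently large $k_0$, every standard start with*

$$|x_{i,0}-x^*|\le c\sqrt{\alpha_0},\qquad |x_{i,0}-x_{j,0}|\le\alpha_0\qquad\text{for all }i,j$$

*satisfies*

$$x_{i,k}\Theta_k=x^*+\alpha_k\big(b-(R^2\mathbf g)_i\big)+O(\alpha_k^{3/2}+k^{-1}). \tag{4}$$

*Here $\Theta_k$ is orthogonal, and $\Theta_k=I$ for a simple minimizer.*

*Proof.* See Appendix B. ∎

Thus the objective error and the squared gradient norm are $O(k^{-2p})$, and the consensus error is asymptotic to $\alpha_k|R^2\mathbf g|$.

**Theorem 2 (Negative friction).** *Fix any steps satisfying Assumption 3.*

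*(i) If $\operatorname{tr}\Gamma<0$, the initial states for which $x_{i,k}\to x^*$ for all $i$ form a null subset of $(T\mathcal M)^n$.*

*(ii) If $x^*$ is a simple minimizer and some $\gamma_a<0$, the initial states for which $\max_i|x_{i,k}-x^*|=o(\sqrt{\alpha_k})$ form a null set.*

*Proof.* See Appendix C. ∎

These statements concern all initial states, however far from $x^*$. They apply to a random initial point whose standard direction carries an arbitrarily small random error, provided the pair has a density. Section 5.2 treats an instance without this error.

## 5 The eigenvector problem

Let $r=1$ and $f_i(x)=-\frac12x^\top\Sigma_ix$. The global minimizers $\pm x^*$ are the leading unit eigenvectors of the mean $\hat\Sigma$, and they have the same friction operator.

### 5.1 Gaussian data

Let each $\Sigma_i$ be the empirical second moment of $N$ samples from $\mathcal N(0,\Sigma)$, with all samples independent. Suppose that $\Sigma$ has eigenvalues $\lambda_1>\dots>\lambda_d>0$. With probability tending to one as $N\to\infty$, the point $x^*$ is a simple minimizer satisfying Assumption 2. We include this property in all events below.

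**Theorem 3 (Signs of the friction).** *Fix $V$.*

*(i) Suppose that the off-diagonal entries of $V$ are not all equal. For every such $\Sigma$, the events "all $\gamma_a>0$" and "all $\gamma_a<0$" both have probability bounded away from zero as $N\to\infty$.*

*(ii) Fix $\epsilon>0$. If $r_\Sigma:=\sum_{a\ge2}\lambda_a/\lambda_2$ is large enough, then for all large $N$ the following holds with probability at least $1-\epsilon$: all $\gamma_a>0$ if $V$ is positive definite, and some $\gamma_a<0$ otherwise.*

*Proof.* See Appendix D.1. ∎

By (i) and Theorem 2(i), no amount of identically distributed data makes the probability of failure vanish. For (ii), take a ring with weights $1/3$ and $n\ge4$ not divisible by three. Its matrix $W$ has a negative eigenvalue. With high probability, Theorem 1 then applies if $t$ is even, and Theorem 2(ii) applies if $t$ is odd.

### 5.2 Two agents

**Theorem 4 (Parity with the standard start).** *Let*

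$$W=\frac13\begin{pmatrix}1&2\\2&1\end{pmatrix},\qquad \Sigma_1=\begin{pmatrix}4&1\\1&1\end{pmatrix},\qquad \Sigma_2=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},$$

*so that $x^*=(1,0)^\top$. For every even $t$, Theorem 1 applies. For every odd $t$, let $\alpha_k$ follow Assumption 3 for $k\ge2$. Then, for almost every $(x_{1,0},x_{2,0},\alpha_0,\alpha_1)$ near $(x^*,x^*,0,0)$, DRCGD with the standard start converges to neither global minimizer.*

*Proof.* See Appendix D.2. ∎

## 6 Conclusion

With heterogeneous data, the leading damping of DRCGD comes from incomplete averaging, and (2) gives its size and sign. At a simple minimizer with nonzero modal frictions, their positivity is necessary and sufficient for an $O(\alpha_k)$ error from a set of initial states of positive measure, once $k_0$ is large.

Some cases remain open. We do not treat exact averaging, where $\Gamma=0$, or decide whether slower convergence is possible when the signs are mixed and $\operatorname{tr}\Gamma\ge0$. Theorem 2 does not address convergence modulo rotations. It also allows a nonconvergent run to pass near $x^*$ infinitely often, so it makes no claim about the limit inferior of the gradient norm.

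## Appendix A. Local form of the iteration

Let $\phi$ be the local inverse of the map $x\mapsto\Pi(x-x^*)$ on $\mathcal M$. Write $x_i=\phi(u_i)$ and $\eta_i=D\phi(u_i)w_i$, so that $w_i=\Pi\eta_i$. Define

$$G_i=\Pi\operatorname{grad}f_i\circ\phi,\qquad L_i=\log|\operatorname{grad}f_i\circ\phi|^2,\qquad M=D\phi^\top D\phi.$$

Then $G_i(0)=g_i$, $DG_i(0)=H_i$, and $\ell_i:=\nabla L_i(0)=2H_ig_i/|g_i|^2$. A superscript $+$ denotes the result of one step of size $\alpha$.

**Lemma 1.** *Put $q=\hat u$ and $\delta=(\mathbf u^\perp,\alpha\mathbf w)$. For small $q$ and $\delta$,*

$$\mathbf u^+=V\mathbf u+\alpha\mathbf w+E(q,\delta),\qquad w_i^+=-G_i(u_i^+)+\sum_jV_{ij}B_{ij}w_j, \tag{5}$$

*where $B_{ij}=e^{L_i(u_i^+)-L_i(u_i)}S(u_i^+,u_j)$ and $S(u',u)=M(u')^{-1}D\phi(u')^\top D\phi(u)$. The map $E$ is smooth, and*

$$|E|\le C(|q|+|\delta|)|\delta|^2,\qquad |S(u',u)-I|\le C|u'|\,|u-u'|. \tag{6}$$

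*Proof.* Let $\tilde{\mathbf u}=V\mathbf u+\alpha\mathbf w$. The vector $(V\mathbf x)_i+\alpha\eta_i-\phi(\tilde u_i)$ is annihilated by $\Pi$, and it is $O(|\delta|^2)$ by Taylor expansion at $q$. Expanding $\mathcal P$ at $\phi(\tilde u_i)$, where its derivative is $\Pi+O(|\tilde u_i|)$, gives the bound on $E$.

The formula for $w_i^+$ follows from $\Pi_{\phi(u)}=D\phi\,M^{-1}D\phi^\top$ and $\Pi D\phi=I$. Finally,

$$S(u',u)-I=M(u')^{-1}D\phi(u')^\top\big(D\phi(u)-D\phi(u')\big).$$

The last factor takes values in $T^\perp$, on which $D\phi(u')^\top=O(|u'|)$. ∎

We now separate the mean from the disagreement. Put

$$h=\sqrt\alpha,\quad v=h\hat w,\quad \mathbf y=\mathbf u^\perp/h^2,\quad \mathbf z=\mathbf w^\perp,\quad s=(q,v),\quad \zeta=(\mathbf y+R^2\mathbf g,\ \mathbf z+R\mathbf g),$$

and

$$A=\begin{pmatrix}V&I\\0&V\end{pmatrix},\qquad J=\begin{pmatrix}0&I\\-H&0\end{pmatrix},\qquad J_1=\begin{pmatrix}0&0\\0&-H-\Gamma\end{pmatrix}.$$

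The matrix $A$ acts on pairs of mean-zero stacks, where its spectral radius is less than one. Fix a norm on these pairs and a number $\rho$ with $|A|<\rho<1$.

**Lemma 2.** *Use the same $h$ to scale the states before and after a step. For $\zeta$ in any fixed ball and $(h,s)$ small,*

$$s^+=s+hX(s)+h^2Y(h,s,\zeta),\qquad \zeta^+=A\zeta+Z(h,s,\zeta),$$

*where $X,Y,Z$ are smooth, including at $h=0$. Moreover:*

*(i) The first component of $X$ is $v$. Also $X(0)=0$, $DX(0)=J$, and $\operatorname{div}X=D\Psi(q)[v]$ for a smooth function $\Psi$.*

*(ii) $Y(0,0,\zeta)=0$, $Z(0,0,\zeta)=0$, and $D_sY(0,0,0)=J_1$.*

*Proof.* Since $\delta=h(h\mathbf y,v\mathbf 1+h\mathbf z)$, Taylor's formula and (6) give $E=h^2\tilde E$, with $\tilde E$ smooth and $|\tilde E|\le C(|q|+h)(|v|+h)^2$. Thus

$$q^+=q+hv+\frac{h^2}n\sum_i\tilde E_i,\qquad \mathbf y^+=V\mathbf y+\mathbf z+\tilde E^\perp.$$

We have $u_i^+-u_j=hv+O(h^2)$. Hence $B_{ij}=I+hB_i'+h^2B_{ij}''$, with $B_{ij}''$ smooth and

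$$B_i'=DL_i(q)[v]\,I-M(q)^{-1}D\phi(q)^\top D^2\phi(q)[v,\cdot].$$

At $s=0$, $\zeta=0$ we have $V\mathbf y+\mathbf z=\mathbf y$, so (6) gives $B_{ij}=I+O(h^4)$. Therefore $B''_{ij}(0,0,0)=0$. Substituting $w_j=v/h+z_j$ in (5) yields, with smooth remainders,

$$\begin{aligned}
v^+&=v+h\big(-\hat G(q)+\hat B'v\big)\\
&\quad+h^2\Big(-D\hat G(q)v+\frac1n\sum_iB_i'(V\mathbf z)_i+\frac1n\sum_{i,j}V_{ij}B_{ij}''v+O(h)\Big),\\
\mathbf z^+&=V\mathbf z+\big(-G_i(q)+B_i'v\big)_i^\perp+O(h).
\end{aligned}$$

These formulas give the stated form and the values at the origin. Since $D\phi(0)^\top D^2\phi(0)=0$, at $h=0$, $\zeta=0$ the linear part of the large bracket is

$$-Hv-\frac1n\sum_i\langle\ell_i,v\rangle(VR\mathbf g)_i=-(H+\Gamma)v.$$

Finally,

$$\operatorname{div}X=(m+1)D\hat L(q)[v]-2\operatorname{tr}\big(M^{-1}D\phi^\top D^2\phi[v,\cdot]\big),$$

so we may take $\Psi=(m+1)\hat L-\log\det M$. ∎

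In particular,

$$\begin{aligned}
D_ss^+&=I+hJ+h^2J_1+O(h|s|+h^3+h^2|\zeta|),& D_\zeta s^+&=O\big(h^2(h+|s|)\big),\\
D_s\zeta^+&=O(1),& D_\zeta\zeta^+&=A+O(h+|s|).
\end{aligned}\tag{7}$$

At time $k$ we use $h=h_k=\sqrt{\alpha_k}$. Put $\nu=\nu_k=1/(k+k_0)$. Passing from scale $h_k$ to scale $h_{k+1}$ multiplies $v$ and $\mathbf y$ by factors $1+O(\nu)$. Since $p<1$, we have $\nu=o(h^2)$.

**Lemma 3.** *Let $x^*$ be a simple minimizer. There is a matrix $K$ such that, in the variable*

$$\tau=(I+hK)\big(H^{1/2}(q/h-hb),\ \hat w\big),$$

*the iteration reads*

$$\tau_{k+1}=U_k\tau_k+F_k(\tau_k,\zeta_k),\qquad \zeta_{k+1}=A\zeta_k+Q_k(\tau_k,\zeta_k).$$

*On the plane spanned by $(e_a,0)$ and $(0,e_a)$, the map $U_k$ is a rotation multiplied by $1-h^2\gamma_a/2$. For $|\tau|\le1$, $\zeta$ in a fixed ball, and $k+k_0$ large,*

$$\begin{gathered}
|F_k(0,0)|\le C(h^4+\nu h),\qquad |D_\tau F_k|\le Ch^2(h+|\tau|+|\zeta|)+C\nu,\qquad |D_\zeta F_k|\le Ch^2,\\
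|Q_k(0,0)|\le Ch^2,\qquad |DQ_k|\le Ch.
\end{gathered}$$

*Proof.* In the coordinates $(H^{1/2}q,v)$, the matrix $J$ becomes a skew matrix $\tilde J$ that generates rotation at speed $\omega_a$ on the $a$-th plane. We have

$$I+h\tilde J+h^2J_1=e^{h\tilde J}+h^2\operatorname{diag}(H/2,-H/2-\Gamma)+O(h^3).$$

Conjugation by $I+hK$ adds $h^2[K,\tilde J]+O(h^3)$. The map $K\mapsto[K,\tilde J]$ is skew-adjoint, so its range is the orthogonal complement of its kernel. We can therefore replace the displayed coefficient of $h^2$ by its orthogonal projection onto that kernel.

The $\omega_a$ are distinct and positive, so the kernel is spanned by the identity and the rotation generator of each plane. The projection is therefore $-\gamma_a/2$ times the identity on the $a$-th plane. This gives $U_k$. The derivative bounds follow from (7), since $|s|\le Ch(|\tau|+h)$.

At $\tau=0$, $\zeta=0$ we have $u_i=h^2(b-(R^2\mathbf g)_i)$. Lemma 1 gives $u_i^+=u_i+O(h^6)$ and $B_{ij}=I+O(h^4)$, so

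$$w_i^+=-(R\mathbf g)_i-h^2H_i\big(b-(R^2\mathbf g)_i\big)+O(h^4).$$

By the choice of $b$, the mean is $O(h^4)$. Hence $\tau^+=O(h^4)$ and $\zeta^+=O(h^2)$. The change of scale is affine, with linear part $I+O(\nu)$ and constant terms $O(\nu h)$ in $\tau$ and $O(\nu)$ in $\zeta$. This accounts for the remaining terms. ∎

## Appendix B. Convergence under positive friction

### B.1 Proof of Theorem 1 for a simple minimizer

Let $\gamma=\min_a\gamma_a$. The initial conditions give $|\tau_0|\le C(c+h_0)$ and $|\zeta_0|\le C_0$, with $C_0$ independent of $k_0$ and of $c\le1$. Fix a small $\epsilon$ and take $k_0$ large. While $|\tau_k|\le\epsilon$ and $|\zeta_k|\le C_0$, Lemma 3 gives

$$\begin{aligned}
|\tau_{k+1}|&\le(1-\gamma h^2/4)|\tau_k|+Ch^2|\zeta_k|+Ch^2\psi_k,\\
|\zeta_{k+1}|&\le\rho|\zeta_k|+Ch|\tau_k|+Ch^2,
\end{aligned}\tag{8}$$

where $\psi_k=h_k^2+\nu_k/h_k$. In particular, $|\zeta_{k+1}|\le C_0$. Put $\Phi_k=|\tau_k|+\frac{C+1}{1-\rho}h_k^2|\zeta_k|$. Then

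$$\Phi_{k+1}\le\Phi_k-h^2\big(\tfrac\gamma8|\tau_k|+|\zeta_k|\big)+C'h^2\psi_k\le\big(1-\tfrac\gamma8h^2\big)\Phi_k+C'h^2\psi_k. \tag{9}$$

The sequence $\psi_k$ decreases, and $\psi_{k+1}/\psi_k=1-O(\nu_k)\ge1-\gamma h_k^2/16$. By induction,

$$\Phi_k\le\max\{\Phi_0/\psi_0,\ 16C'/\gamma\}\,\psi_k.$$

For small $c$ and large $k_0$, this keeps $|\tau_k|\le\epsilon$ for all $k$. Hence $\tau_k=O(\psi_k)$, and (8) gives $\zeta_k=O(h_k^2)$. It follows that

$$u_{i,k}=h_k^2\big(b-(R^2\mathbf g)_i\big)+O(h_k\psi_k).$$

Since $\phi(u)=x^*+u+O(|u|^2)$, this is (4). ∎

### B.2 Proof of Theorem 1 modulo rotations

The orthogonal complement of $T_0$ in $T$ consists of the vectors $x^*\Omega$ with $\Omega$ skew. Invariance gives $g_i,\ell_i\in T_0$ and $H_i(x^*\Omega)=g_i\Omega$. Thus $H(x^*\Omega)=0$, and $J,J_1$ preserve $T_0^2$. Also,

$$\sum_i\langle H_i(R^2\mathbf g)_i,x^*\Omega\rangle=\operatorname{tr}\Big(\sum_i(R^2\mathbf g)_i^\top g_i\,\Omega\Big)=0,$$

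because the matrix multiplying $\Omega$ is symmetric. So $b\in T_0$ exists.

The iteration commutes with right multiplication of the whole state by an orthogonal matrix. Initially and after each step, we use this to make $x^{*\top}\hat x$ symmetric positive definite, by the polar decomposition. Then $q\in T_0$. Write $\hat w=x^*\Omega+w'$ with $w'\in T_0$, construct $K$ and $U_k$ on $T_0^2$ as in Lemma 3, and set

$$\tau=(I+hK)\big(H^{1/2}(q/h-hb),\ w'-h^2b\Omega\big).$$

We claim that, for $|\tau|,|\Omega|\le\epsilon$ and $|\zeta|\le C_0$, the inequalities (8) hold together with

$$|\Omega_{k+1}-\Omega_k|\le Ch^2(|\tau_k|+|\zeta_k|)+Ch^4. \tag{10}$$

First take a step from $\tau=0$, $\zeta=0$. Lemma 1 gives

$$u_i^+=u_i+h^2(x^*+h^2b)\Omega+O(h^6).$$

Since $\ell_i\perp x^*\Omega$, we still have $B_{ij}=I+O(h^4)$. Since $H(x^*\Omega)=0$, we obtain $\hat w^+=\hat w+O(h^4)$ and $\zeta^+=O(h^2)$.

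Next vary $\tau$ and $\zeta$ with $\Omega$ fixed, and apply (7) with $|s|\le Ch(\epsilon+h)$. The $T_0$-components of $q^+$ and $\hat w^+$ take the forms $h^2b+h^4b\Omega+\tilde q$ and $h^2b\Omega+\tilde w$, where $\tilde\tau=(I+hK)(H^{1/2}\tilde q/h,\tilde w)$ satisfies

$$|\tilde\tau-U_k\tau|\le Ch^2\big((\epsilon+h)|\tau|+|\zeta|\big)+Ch^4.$$

The bound on $\zeta^+$ in (8) and the bound (10) also hold at this stage.

It remains to rotate. We have $x^{*\top}q^+=h^2\Omega+O(h^5)$ and $\mathbf u^+=O(h|\tau|+h^2)$, so the rotation is $\Theta=I-h^2\Omega+O(h^4)$. It has three effects.

- It multiplies the $T_0$-components on the right by $\Theta$. This cancels $h^4b\Omega$ up to $O(h^6)$ and changes $\tilde\tau$ by $O(\epsilon h^2|\tilde\tau|+h^4)$.
- It changes $\zeta$ by $O(h^2)$, since $y_i=\Pi(x_i-\hat x)/h^2$ and $z_i=\Pi(\eta_i-\hat\eta)$.
- It changes the skew part of $x^{*\top}\hat\eta^+$ by $O(h^3|\tau|+h^4)$, since $x^{*\top}\hat\eta^+=\Omega+O(h|\tau|+h^2)$ and $\Omega^2$ is symmetric.

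Updating $\Omega$ in the definition of $\tau$ costs $O(h^4)$, and the change of scale is bounded as before. This proves the claim.

Summing the first inequality of (9) and using (10), we get

$$|\Omega_k|\le|\Omega_0|+C\Phi_0+C\sum_j(h_j^4+\nu_jh_j).$$

Here $\Omega_0=O(h_0)$. Since $p>1/2$, the series tends to zero as $k_0\to\infty$. Thus $|\Omega_k|\le\epsilon$ persists for small $c$ and large $k_0$, and the argument of B.1 applies. ∎

## Appendix C. Nonconvergence under negative friction

We first show that every convergent run enters the region covered by Appendix A. No bound on its directions is assumed.

**Lemma 4.** *If $x_{i,k}\to x^*$ for all $i$, then $(s_k,\zeta_k)\to0$. If moreover $q_k=o(h_k)$, then $v_k=o(h_k)$.*

*Proof.* The residual of $\mathcal P$ is normal to $\mathcal M$, so

$$\alpha_k\Pi_{x_{i,k+1}}\eta_{i,k}=\Pi_{x_{i,k+1}}\big(x_{i,k+1}-(V\mathbf x_k)_i\big)\to0.$$

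Since $\eta_{i,k}$ is tangent at a nearby point, $\boldsymbol\pi_k:=\alpha_k\mathbf w_k\to0$. Lemma 1 therefore applies, with $B_{ij}=I+O(|\delta|)$.

Put $\sigma_k=|\hat\pi_k|$, $\chi_k=|(\mathbf u_k^\perp,\boldsymbol\pi_k^\perp)|$ and $\kappa_k=\alpha_k+\sigma_k^2$. For large $k$, (5) gives

$$\begin{gathered}
\chi_{k+1}\le\rho\chi_k+C\kappa_k,\\
|\hat\pi_{k+1}-\hat\pi_k|+|q_{k+1}-q_k-\hat\pi_k|\le C(\sigma_k^2+\chi_k^2)+o(\alpha_k).
\end{gathered}\tag{11}$$

The second line implies $\kappa_{k+1}\ge\kappa_k-o(1)(\kappa_k+\chi_k)$. Choose $\rho<\rho_1<1$ and $C_1>C/(1-\rho_1)$. Eventually,

$$\chi_{k+1}-C_1\kappa_{k+1}\le\rho_1(\chi_k-C_1\kappa_k).$$

Since $\kappa_k\ge\alpha_k$ decays at most polynomially, $\chi_k=O(\kappa_k)$. We may therefore drop $\chi_k^2$ from (11).

Suppose that $\sigma_k\ge\epsilon h_k$ for some $\epsilon>0$ and arbitrarily large $k$. For such $k$ and for $j\ge k$, the second line of (11) at time $j$ is at most $C_2\sigma_k^2$ as long as $\sigma_j\le2\sigma_k$. Put $l=\lfloor1/(4C_2\sigma_k)\rfloor$. Induction gives $|\hat\pi_j-\hat\pi_k|\le\sigma_k/4$ for $k\le j\le k+l$. Hence

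$$|q_{k+l}-q_k|\ge l\sigma_k/2\ge1/(16C_2),$$

contradicting $q_k\to0$. Thus $v_k\to0$ and $\chi_k=O(\alpha_k)$. So $\zeta_k$ is bounded, and Lemma 2 gives $\zeta_{k+1}=A\zeta_k+o(1)$. Therefore $\zeta_k\to0$.

For the last statement, Lemma 2 gives

$$|s_{j+1}-s_j|\le Ch_j(|s_j|+h_j^2),\qquad |q_{j+1}-q_j-h_jv_j|\le Ch_j^2(|s_j|+h_j).$$

Suppose that $|v_k|\ge\epsilon h_k$ for arbitrarily large $k$. Then $|s_k|\le2|v_k|$. Put $l=\lfloor c_1/h_k\rfloor$, with $c_1$ small and fixed. For $k\le j\le k+l$, induction gives $|s_j-s_k|\le|v_k|/4$, and $h_j/h_k\to1$ uniformly. Hence $|q_{k+l}-q_k|\ge c_1\epsilon h_k/4$, contradicting $q_k=o(h_k)$. ∎

**Lemma 5.** *For every $\alpha>0$, the preimage of a null set under one step of (3) is null.*

*Proof.* Let $\mathcal D$ be the open set of states for which all the matrices $(V\mathbf x)_i+\alpha\eta_i$ have full rank. We first show that it is connected.

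Suppose that one of these matrices annihilates a unit vector $\xi\in\mathbb R^r$. The map $\eta_i\mapsto\eta_i\xi$ sends $T_{x_i}\mathcal M$ onto $(x_i\xi)^\perp$. We thus obtain $d-1$ independent linear conditions on $\eta_i$, together with the condition $\langle x_i\xi,(V\mathbf x)_i\xi\rangle=0$. The latter defines a set of positive codimension in $\mathcal M^n\times S^{r-1}$, because it fails at every consensus point and $\mathcal M$ is connected. Projecting out $\xi$ shows that the complement of $\mathcal D$ is semialgebraic of codimension at least $d-(r-1)\ge2$. So $\mathcal D$ is connected.

Multiply the squared Jacobian of the step by a high power of $\prod_i|\operatorname{grad}f_i(x_i)|^2$. The result extends analytically to $\mathcal D$. At $x_i=x^*$, $\eta_i=0$, the differential is

$$\dot{\mathbf u}^+=V\dot{\mathbf u}+\alpha\dot{\mathbf w},\qquad \dot w_i^+=-H_i\dot u_i^++(V\dot{\mathbf w})_i,$$

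which is invertible because $V$ is. The analytic function is therefore nonzero almost everywhere. Hence the step is a local diffeomorphism outside a null set, and the claim follows. ∎

By Lemmas 4 and 5 and a countable union, Theorem 2 reduces to a local claim: for every large $k_1$, the states at time $k_1$ that remain forever in a fixed small ball form a null set. We use the variables $(s,\zeta)$ for (i) and $(\tau,\zeta)$ for (ii). These sets are compact, hence measurable.

### C.1 Proof of Theorem 2(i)

Let $\mathcal B=\{|s|\le\epsilon,\ |\zeta|\le\epsilon\}$, which is convex. For small $\epsilon$ and large $k$, (7) shows that the difference between two states in $\mathcal B$ satisfies

$$|\Delta s_{k+1}-\Delta s_k|\le Ch(|\Delta s_k|+|\Delta\zeta_k|),\qquad |\Delta\zeta_{k+1}|\le C|\Delta s_k|+\rho|\Delta\zeta_k|.$$

Hence the cone $|\Delta\zeta|\le\frac{2C}{1-\rho}|\Delta s|$ is preserved, and $|\Delta s_{k+1}|\ge|\Delta s_k|/2$ inside it. The same holds for tangent vectors.

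Fix $\zeta_{k_1}$, and let $\mathcal S$ be the set of values $s_{k_1}$ whose orbits stay in $\mathcal B$. By the cone property, $s_{k_1}\mapsto s_k$ is injective on $\mathcal S$. The image of the tangent space $\{\Delta\zeta=0\}$ at time $j$ is the graph of a linear map $\Xi_j$ with $|\Xi_j|\le2C/(1-\rho)$. Thus the Jacobian of $s_{k_1}\mapsto s_k$ is the product over $k_1\le j<k$ of

$$\mathcal J_j=(1+O(\nu_j))\det\big(I+hDX+h^2D_sY+h^2D_\zeta Y\,\Xi_j\big).$$

By Lemma 2,

$$\log\mathcal J_j=h\operatorname{div}X(s_j)+h^2\big(\operatorname{tr}J_1-\tfrac12\operatorname{tr}J^2+O(\epsilon)+o(1)\big).$$

Here $\operatorname{tr}J_1-\frac12\operatorname{tr}J^2=-\operatorname{tr}\Gamma$. The first term may be much larger than the second, but it telescopes:

$$h\operatorname{div}X(s_j)=hD\Psi(q_j)[v_j]=\Psi(q_{j+1})-\Psi(q_j)+O\big(h^2(\epsilon+h)\big).$$

For small $\epsilon$ and large $k_1$ we conclude that, uniformly on $\mathcal S$,

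$$\sum_{j=k_1}^{k-1}\log\mathcal J_j\ge\frac{|\operatorname{tr}\Gamma|}2\sum_{j=k_1}^{k-1}\alpha_j-C\longrightarrow\infty.$$

The image of $\mathcal S$ always lies in $\{|s|\le\epsilon\}$. By injectivity and the change of variables formula, $\mathcal S$ is null. Fubini's theorem in $\zeta_{k_1}$ completes the proof. ∎

### C.2 Proof of Theorem 2(ii)

By Lemma 4, the runs in question have $(\tau_k,\zeta_k)\to0$. Split $\tau=(\tau',\tau'')$, where $\tau'$ collects the planes with $\gamma_a<0$. Let $\gamma$ be the smallest $|\gamma_a|$ among these planes.

Take two states with $|\tau|,|\zeta|\le\epsilon$ whose difference satisfies

$$|\Delta\tau''|\le|\Delta\tau'|,\qquad |\Delta\zeta|\le\epsilon|\Delta\tau'|. \tag{12}$$

For large $k$, Lemma 3 gives $|\Delta F_k|\le C\epsilon h^2|\Delta\tau'|$. Choose $\epsilon$ with $C\epsilon\le\gamma/4$. Then

$$|\Delta\tau'_{k+1}|\ge(1+\gamma h^2/4)|\Delta\tau'_k|\ge|\Delta\tau''_{k+1}|,\qquad |\Delta\zeta_{k+1}|\le(\rho\epsilon+Ch)|\Delta\tau_k'|.$$

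So (12) persists. Since $\sum_kh_k^2=\infty$, two distinct states of this kind cannot both remain in the ball. For each value of $(\tau'',\zeta)$ at time $k_1$, at most one value of $\tau'$ therefore remains forever. The set is null by Fubini's theorem. ∎

## Appendix D. Proofs for the eigenvector problem

### D.1 Proof of Theorem 3

We have $g_i=-\Pi(\Sigma_i-\hat\Sigma)x^*$ and $H_i=\Pi\big((x^{*\top}\Sigma_ix^*)I-\Sigma_i\big)\Pi$. Index the modes by $a=2,\dots,d$. As $N\to\infty$, the matrix of each $H_i$ in the basis $(e_a)$ tends to $\operatorname{diag}(\lambda_1-\lambda_a)$.

By the central limit theorem, the vectors $\sqrt N(\langle g_i,e_a\rangle)_i$ converge jointly in law to $\sqrt{\lambda_1\lambda_a}\,\xi_a$, where the $\xi_a$ are independent standard Gaussian vectors in $\mathbf 1^\perp\subset\mathbb R^n$. Let $\Lambda$ be the symmetric matrix equal to $VR$ on $\mathbf 1^\perp$ and to zero on $\mathbf 1$. By the scale invariance of (2), the $\gamma_a$ converge jointly in law to

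$$\gamma_a^\infty=\frac{2(\lambda_1-\lambda_a)\lambda_a}n\sum_i\frac{\xi_{a,i}(\Lambda\xi_a)_i}{\sum_{c\ge2}\lambda_c\xi_{c,i}^2}.$$

Strict sign conditions are open, so by the portmanteau theorem it suffices to bound their probabilities from below for $\gamma^\infty$.

(i) Suppose that each row of $\Lambda$ had constant off-diagonal entries. By symmetry these entries would all be equal. Then $\Lambda$, and hence $V$, would be scalar on $\mathbf 1^\perp$, contrary to the hypothesis. So $\Lambda_{ij}>\Lambda_{il}$ for some distinct $i,j,l$.

Perturbing the difference of the $j$-th and $l$-th coordinate vectors gives $\xi^0\in\mathbf 1^\perp$ with $\xi_i^0=0$, $(\Lambda\xi^0)_i>0$, and all other entries nonzero. If all the $\xi_a$ equal one vector $\xi$, each $\gamma_a^\infty$ is a positive multiple of $\sum_j(\Lambda\xi)_j/\xi_j$. As $\xi\to\xi^0$, this sum tends to $+\infty$ or $-\infty$ according to the sign of $\xi_i$. Both events therefore contain nonempty open sets, which have positive Gaussian measure.

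(ii) The variables

$$S_i=\frac{\sum_{c\ge2}\lambda_c\xi_{c,i}^2}{(1-1/n)\sum_{c\ge2}\lambda_c}$$

have mean one and variance at most $2/r_\Sigma$. The sign of $\gamma_a^\infty$ is that of

$$\xi_a^\top\operatorname{diag}(S_i^{-1})\Lambda\xi_a=\xi_a^\top\Lambda\xi_a+o(1)|\xi_a|^2,$$

where $o(1)$ tends to zero in probability as $r_\Sigma\to\infty$, uniformly in $a$.

On $\mathbf 1^\perp$, the eigenvalues of $\Lambda$ are $\mu/(1-\mu)$, where $\mu$ runs over those of $V$. If they are all positive, the claim follows. Otherwise one is negative, since $V$ is invertible. Then $\xi^\top\Lambda\xi<-c|\xi|^2$ on a nonempty open cone, for some $c>0$. With probability tending to one, at least one of the $d-1\ge r_\Sigma$ independent vectors $\xi_a$ lies in that cone. ∎

### D.2 Proof of Theorem 4

Here $\mathbf g=(-1,1)$ and $(H_1,H_2)=(3,1)$. The nontrivial eigenvalue of $V$ is $\mu=(-1/3)^t$, so $\Gamma=4\mu/(1-\mu)$. This settles even $t$.

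For odd $t$, Theorem 2(i) applies to the state at time $2$. It suffices to show that the map

$$(\mathbf u_0,\alpha_0,\alpha_1)\mapsto(\mathbf u_2,\mathbf w_2),$$

with the standard start, is a local diffeomorphism at the origin. Both spaces have dimension four.

At the origin, $\mathbf u_k=0$ and $\mathbf w_k=-c_k\mathbf g$, with $c_0=1$ and $c_1=1+\mu$. Linearizing (5) gives $\dot w_{i,0}=-H_i\dot u_{i,0}$ and

$$\begin{aligned}
\dot{\mathbf u}_{k+1}&=V\dot{\mathbf u}_k-\dot\alpha_kc_k\mathbf g,\\
\dot w_{i,k+1}&=(V\dot{\mathbf w}_k)_i-H_i\big(\dot u_{i,k+1}+2\mu c_k(\dot u_{i,k+1}-\dot u_{i,k})\big).
\end{aligned}$$

Take a vector in the kernel. The mean of $\dot{\mathbf u}_k$ is constant, so $\dot{\mathbf u}_k=(y_k,-y_k)$ with $y_2=0$. Then $\dot{\mathbf w}_2=-\sum_{k=0}^2\theta_kV^{2-k}(3,-1)^\top$, where

$$\theta_0=y_0,\qquad \theta_1=y_1+2\mu(y_1-y_0),\qquad \theta_2=-2\mu(1+\mu)y_1.$$

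The vector $(3,-1)$ has a nonzero component in each eigenspace of $V$. Thus $\sum_k\theta_k=0$ and $\sum_k\mu^{2-k}\theta_k=0$, that is,

$$(1-2\mu)y_0+(1-2\mu^2)y_1=0,\qquad \mu y_0+y_1=0.$$

The determinant $1-3\mu+2\mu^3$ is positive for $-1/3\le\mu<0$. Hence $y_0=y_1=0$, and then $\dot\alpha_0=\dot\alpha_1=0$. The kernel is trivial, as required. ∎
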